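# The Error Floor of Adam for All Momentum Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed momentum parameters, Adam only reaches a neighborhood of stationarity, however small its step size. Two remedies are known: increasing the second-order momentum $\beta_2$, and increasing the first-order momentum $\beta_1$. This paper determines the size of the neighborhood as a function of $\beta_1$, $\beta_2$, the stabilizing constant $G_0$ and the dimension. We assume bounded variance, but neither bounded gradients nor any relation between $\beta_1$ and $\beta_2$. There are three results. First, for Lipschitz oracles we prove upper and lower bounds that match up to logarithms whenever $\beta_2$ is bounded away from zero. They reveal a phase transition at $\beta_1=\sqrt{\beta_2}$, beyond which the error grows as an explicit power of $1/G_0$. Second, we determine the worst-case gradient at a rest point of Adam's mean dynamics up to an absolute constant. Third, for general oracles we prove that a large $\beta_1$ gives the $O(1/\epsilon^4)$ complexity without bounded gradients, and that its error floor is polynomially larger than for Lipschitz oracles.

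## 1 Introduction

Adam (Kingma and Ba, 2015) is the default optimizer for deep networks. Given stochastic gradients $g_t$ of $F:\mathbb R^d\to\mathbb R$, it performs the coordinate-wise updates
$$
\begin{aligned}
v_{t+1}&=\beta_1v_t+\gamma g_t,\qquad u_{t+1}=\beta_2u_t+\delta g_t^2,\\
x_{t+1}&=x_t-\eta U_t,\qquad U_t=\frac{v_{t+1}}{\sqrt{u_{t+1}}+G_0},
\end{aligned}\tag{1}
$$
where $\gamma=1-\beta_1$, $\delta=1-\beta_2$, $G_0>0$ and $v_0=u_0=0$. As in Guo et al. (2021), we omit bias correction.

Reddi et al. (2018) showed that (1) can fail to converge. Most later analyses avoid the failure by taking $\beta_2$ close to one and $\beta_1<\sqrt{\beta_2}$. Guo et al. (2021) found a different remedy: take $\beta_1$ close to one and let $\beta_2$ be arbitrary. They assume that the scaling factors $1/(\sqrt u+G_0)$ lie in an interval $[c_l,c_u]$, and their bound on the squared gradient has a residual term of order $\gamma\sigma^2c_u/c_l$. For Adam, $c_u=1/G_0$, whose default value is $10^8$. It has therefore remained unclear how much a large $\beta_1$ really helps, and how the two remedies interact.

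We answer both questions with one formula. Let $\sigma^2$ bound the noise variance of each coordinate, and put
$$
\lambda=\frac{G_0}{\sigma},\qquad \ell=\ln\frac e\delta,\qquad \theta=\min\Big\{1,\frac{\gamma\ell}{\delta}\Big\},\qquad \mathcal A=\sum_{k\ge0}\frac{\gamma\beta_1^k}{\beta_2^{k/2}+\lambda},
$$
$$
\boxed{\ \omega=\delta\,\theta^2\Big(\frac1{\sqrt\delta+\lambda}+\mathcal A\Big).\ }\tag{2}
$$
For $\lambda\le1$, Adam with a small step size reaches a gradient norm of order $\sigma(\sqrt{d\omega}+d\omega)$. Up to logarithms, it can stay at that level forever, even on a convex problem with additive noise.

The formula shows that momentum does not act monotonically. Raising $\beta_1$ beyond $\sqrt{\beta_2}$ first makes the worst case polynomially worse in $1/G_0$. The error then falls linearly in $1-\beta_1$.

The main difficulty is the denominator. When $\beta_1>\sqrt{\beta_2}$, the update has no bound that is uniform in $G_0$, and its mean can be dominated by rare histories in which $u$ is tiny. We write $1/(\sqrt u+G_0)$ as a mixture of exponentials $e^{-zu}$. Under each exponential weight, independent past gradients remain independent, so their biases can be added one at a time. A scaling identity then controls the mixture.

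Table 1 compares our results with earlier ones.

**Table 1.** Analyses of Adam with constant momentum parameters.

| Work | Parameters | Setting | Matching lower bound on the floor |
|---|---|---|---|
| Guo et al. (2021) | large $\beta_1$, any $\beta_2$ | bounded stochastic gradients | no |
| Li et al. (2023) | large $\beta_1$, any $\beta_2$ | bounded or sub-Gaussian noise | no |
| Zhang et al. (2022, 2026) | large $\beta_2$, $\beta_1<\sqrt{\beta_2}$ | finite sums, affine variance | no |
| Dereich et al. (2025) | $\beta_1<\sqrt{\beta_2}$ | strongly convex, bounded data | numerical evidence |
| This work | all $\beta_1,\beta_2$ | non-convex, bounded variance | up to logarithms, for $\beta_2$ away from $0$ |

## 2 Related Work

**Large second-order momentum.** Zou et al. (2019) and Défossez et al. (2022) prove convergence as $\beta_2\to1$ under boundedness conditions on the gradients. The former already obtain a residual term proportional to $\sqrt{1-\beta_2}$. Wang et al. (2023) obtain the optimal complexity without bounded gradients. Zhang et al. (2022, 2026) exhibit a convergence region and a divergence region in the $(\beta_1,\beta_2)$ plane. All of these convergence results lie in the range $\beta_1<\sqrt{\beta_2}$.

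**Large first-order momentum.** The closest works are Guo et al. (2021) and Li et al. (2023). The latter replaces bounded gradients by bounded or sub-Gaussian noise, and allows generalized smoothness. Both bounds depend polynomially on $1/G_0$. We show that such a dependence is unavoidable and find its exponent in the error floor.

**Non-convergence and bias.** Heilman and Mohanty (2026) extend the online counterexample of Reddi et al. (2018) to all momentum parameters. Dereich and Jentzen (2024) introduced the mean vector field of Adam that we use below. Dereich et al. (2025) show that asymmetric noise moves its zeros, and bound the displacement on strongly convex problems. We are not aware of earlier matching bounds for smooth problems that cover $\beta_1>\sqrt{\beta_2}$.

**Tools.** Laplace transforms are a classical device for self-normalized sums (Logan et al., 1973). Freezing the iterate over a short window is standard in stochastic approximation (Benveniste et al., 1990). Our two-point noise adapts the example of Reddi et al. (2018). The upper bound in Section 5 follows the argument of Guo et al. (2021), which uses the variance recursion of Wang et al. (2017).

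## 3 Notations and Preliminaries

**Notations.** The norm is Euclidean, $y_-=\max\{-y,0\}$, and $0^0=1$. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line. The index $\tau$ is uniform on $\{0,\dots,T-1\}$. Besides (2), we use
$$
a_k=\delta\beta_2^k,\qquad \theta_0=\min\{1,\gamma/\delta\},\qquad \Lambda=\ln(e/\lambda),\qquad R(y)=\sqrt y+y,
$$
$$
\underline\omega=\delta\theta_0^2\Big(\frac1{\ell(\sqrt\delta+\lambda)}+\frac{\mathcal A}{\Lambda^{3/2}}\Big).
$$
For $\lambda\le1$ we have $\omega/(\ell^3\Lambda^{3/2})\le\underline\omega\le\omega$.

**Definition 1.** Let $X$ be a real random variable with finite variance, and let $X_0,X_1,\dots$ be independent copies. The *drift* of $X$ is
$$
h=\mathbb E\frac{v}{\sqrt u+G_0},\qquad v=\sum_{k\ge0}\gamma\beta_1^kX_k,\qquad u=\sum_{k\ge0}a_kX_k^2 .
$$

Our analysis rests on the following representation. Set
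$$
\psi(y)=-\ln\mathbb Ee^{-yX^2},\qquad M(y)=e^{\psi(y)}\,\mathbb E[Xe^{-yX^2}],\qquad \Phi(z)=\mathbb Ee^{-zu},
$$
$$
n(z)=\frac2{\sqrt\pi}\int_0^\infty we^{-w^2-2G_0\sqrt z\,w}\,dw,\qquad \nu(dz)=\Phi(z)\,n(z)\frac{dz}{\sqrt z}.
$$
The function $n$ is non-increasing and at most one, and $n(z)\ge c$ when $G_0^2z\le2$.

**Lemma 1 (Laplace representation).** The total mass of $\nu$ is $|\nu|=\mathbb E[1/(\sqrt u+G_0)]$, and
$$
h=\int S\,d\nu,\qquad S(z)=\sum_{k\ge0}\gamma\beta_1^kM(a_kz).\tag{3}
$$
Let $\beta_2>0$ and $D(z)=e^{\psi(\delta z)}-1$. For every bounded non-increasing $b\ge0$,
$$
\int Db\,d\nu\le(\beta_2^{-1/2}-1)\int b\,d\nu,\qquad \int_0^\infty D(z)\Phi(z)\frac{dz}z\le\ln\frac1{\beta_2}.\tag{4}
$$

## 4 Sharp Analysis of Adam for Non-Convex Minimization

We consider $\min_xF(x)$ under the following conditions.

**Assumption 1.**
- $F$ is $L$-smooth and $F(x_0)-\inf F\le\Delta$.
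- $g_t=\mathcal O(x_t,\xi_t)$ with i.i.d. $\xi_t$, and $\mathbb E\,\mathcal O(x,\xi)=\nabla F(x)$.
- Every coordinate of $\mathcal O(x,\xi)$ has variance at most $\sigma^2$.

**Assumption 2 (Lipschitz oracle).** $\mathbb E\|\mathcal O(x,\xi)-\mathcal O(y,\xi)\|^2\le L^2\|x-y\|^2$.

**Remark.** Assumption 2 holds for smooth sample losses and for additive noise. It is removed in Section 5.

We begin with the key lemma.

**Lemma 2.** Let $X$ have mean $\mu$ and variance at most $\sigma^2$, and let $\beta_1,\beta_2\in[0,1)$.

(a) For every $G_0>0$, if $|\mu|>115\,\sigma\sqrt\delta\,\theta$, then $\mu h>0$.

(b) If $G_0\le\sigma$, then $\displaystyle \mu h\ge\frac{c\mu^2}{|\mu|+\sigma}-C\sigma\omega$.

Part (b) leads to a guarantee for all momentum parameters.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $G_0\le\sigma$, and $\beta_1,\beta_2\in[0,1)$. There is a constant $K$, depending only on $\beta_1,\beta_2,G_0,\sigma,L,d,\Delta$, such that for $T\ge3$ and $\eta\le1/(K\ln T)$,
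$$
\mathbb E\frac{\|\nabla F(x_\tau)\|^2}{\|\nabla F(x_\tau)\|+\sigma}\le Cd\sigma\omega+\frac{C\Delta}{\eta T}+K\Big(\eta\ln T+\frac1T\Big).
$$
In particular, with $\eta=(T\ln T)^{-1/2}$,
$$
\mathbb E\|\nabla F(x_\tau)\|\le C\sigma R(d\omega)+O\big((\ln T/T)^{1/4}\big).
$$

The negative term in Lemma 2(b) is attained up to logarithms, which gives a matching lower bound.

**Lemma 3.** Let $G_0\le\sigma$ and $\beta_1,\beta_2\in[0,1)$.

(a) If $G_0\le\sigma\sqrt\delta$, there is a two-point variable with $\mathbb EX^2\le\sigma^2$, $\mu\ge c\sigma\sqrt\delta\,\theta$ and $h<0$.

(b) If $\beta_2>0$, there is a variable with at most three values, $\mathbb EX^2\le\sigma^2$ and $\mu h\le-c\sigma\underline\omega$. Here $c$ depends only on a positive lower bound for $\beta_2$.

**Theorem 2.** Let $d\ge2$, $G_0\le\sigma$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. There are a convex $F$ with a minimizer, a point $x_0$, and an oracle with bounded i.i.d. additive noise that satisfy Assumptions 1 and 2 and have the following property. With probability tending to one as $\eta\to0$,
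$$
\|\nabla F(x_t)\|\ge c\,\sigma R(d\underline\omega)\quad\text{for all }t,\qquad F(x_t)\to\infty .
$$
The constant $c$ depends only on a positive lower bound for $\beta_2$.

**Discussions.** Call the supremum over problems of $\limsup_{T}\mathbb E\|\nabla F(x_\tau)\|$, with $\eta=(T\ln T)^{-1/2}$, the *error floor*. Theorems 1 and 2 identify it as $\sigma R(d\omega)$ up to logarithms. Table 2 evaluates $\omega$ for $\beta_2\ge1/2$.

**Table 2.** The three regimes.

| Regime | $\omega$, up to logarithms |
|---|---|
| $\beta_1\le\beta_2$ | $\delta/(\sqrt\delta+\lambda)$ |
| fixed $\beta_1>\sqrt{\beta_2}$, and $\lambda\to0$ | $\lambda^{-\chi}$, with $\chi=1-2\ln\beta_1/\ln\beta_2$ |
| $\gamma\le\delta/\Lambda$ | $\gamma^2/(\delta\lambda)$ |

These entries follow by splitting the series $\mathcal A$ where $\beta_2^{k/2}$ crosses $\lambda$. They have three consequences.

1. *The condition $\beta_1<\sqrt{\beta_2}$ marks a true phase boundary.* As $G_0\to0$, the floor stays bounded if $\beta_1<\sqrt{\beta_2}$, because $\mathcal A\le\gamma/(1-\beta_1/\sqrt{\beta_2})$. It diverges polynomially if $\beta_1>\sqrt{\beta_2}$.
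2. *Either momentum suffices, and one of them is needed.* For fixed $\lambda$ and $d$, the floor tends to zero if and only if $\max\{\beta_1,\beta_2\}\to1$.
3. *Increasing $\beta_1$ hurts before it helps.* Let $\lambda\le\sqrt\delta$ and ignore logarithms. Then $\omega$ rises from $\sqrt\delta$ at $\beta_1=\beta_2$ to $\delta/\lambda$ at $\gamma=\delta/\Lambda$. It returns to $\sqrt\delta$ only at $\gamma\approx\delta^{3/4}\lambda^{1/2}$.

**Rest points.** Let $\mathbf h(x)$ be the vector whose $i$-th entry is the drift of $\mathcal O_i(x,\xi)$. This is the vector field of Dereich and Jentzen (2024). Its zeros satisfy a stronger bound, which is free of $G_0$.

**Theorem 3.** Under Assumption 1, for all $\beta_1,\beta_2\in[0,1)$ and $G_0>0$, every zero $x$ of $\mathbf h$ satisfies
$$
\|\nabla F(x)\|_\infty\le115\,\sigma\min\Big\{\sqrt{1-\beta_2},\ \frac{1-\beta_1}{\sqrt{1-\beta_2}}\ln\frac e{1-\beta_2}\Big\}.
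$$
For all $\beta_1,\beta_2$ and $G_0\le\sigma\sqrt\delta$, this bound is attained up to an absolute constant by a one-dimensional strongly convex quadratic with additive noise.

**Remark.** Theorem 3 explains where $1/G_0$ enters Theorem 2. A coordinate can drift uphill only when its partial derivative is small. When $\beta_1>\sqrt{\beta_2}$, however, it can drift very fast: during a run of zero gradients, $\sqrt u$ decays faster than $v$. This increase of $F$ can offset the progress of another coordinate whose derivative is large.

## 5 Adam with a General Stochastic Oracle

Guo et al. (2021) do not assume a Lipschitz oracle. In their model the answer is different.

**Theorem 4.** Let $G_0\le\sigma$.

(a) Suppose only Assumption 1 holds. Let $\beta_1,\beta_2\in[0,1)$, $\eta\le\gamma G_0/(2L)$, and $Q=3\Delta/(\eta T)+d\sigma\gamma/\lambda$. Then
$$
\mathbb E\|\nabla F(x_\tau)\|\le\frac{2Q}{\sqrt\delta}+\big(2\sqrt d\,\sigma Q\big)^{1/2}.
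$$

(b) For each $\beta_2\in(0,1)$ there is $c=c(\beta_2)>0$ such that the following holds when $\lambda\le c$ and $\gamma\le c/\Lambda$. There are a convex $F$ on $\mathbb R^3$ with a minimizer, a point $x_0$, and for every $\eta$ an oracle satisfying Assumption 1. With probability tending to one as $\eta\to0$,
$$
\|\nabla F(x_t)\|\ge c\,\sigma R(\gamma/\lambda)\quad\text{for all }t .
$$

**Remark.** Fix $d$ and $\beta_2$, and let $\epsilon\le\sigma$. Part (a), with $\gamma\asymp\lambda\epsilon^2/\sigma^2$ and the largest allowed $\eta$, gives $\mathbb E\|\nabla F(x_\tau)\|\le\epsilon$ after $O(L\Delta\sigma^2/(\lambda^2\epsilon^4))$ steps. Part (b) shows that a residual of the form $\gamma\sigma^2c_u/c_l$, with $c_u/c_l$ read as $\sigma/G_0$, cannot be improved for Adam under Assumption 1.

For fixed $\beta_2>0$, fixed $d\ge3$ and sufficiently small $\lambda$ and $\gamma$, the worst-case squared gradient, in units of $\sigma^2$, is therefore of order
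- $\gamma^2$ at rest points;
- $\gamma^2/\lambda$, up to logarithms, for Lipschitz oracles;
- $\gamma/\lambda$ for general oracles.

## 6 Conclusion

We have determined the error floor of Adam in terms of both momentum parameters, the stabilizer and the dimension. A large first-order momentum does make Adam converge without bounded gradients, but it must be large relative to a power of $\sigma/G_0$. Three points remain open: the logarithmic gap between $\omega$ and $\underline\omega$, the exact floor as $\beta_2\to0$, and the sharp size of the constant $K$ in the vanishing term of Theorem 1.

## Appendix A. Proof of Lemma 1

We use the classical identity
$$
e^{-y\sqrt u}=\int_0^\infty\frac{y}{2\sqrt\pi\,z^{3/2}}\,e^{-y^2/(4z)}e^{-zu}\,dz\qquad(y>0,\ u\ge0).
$$
Multiply by $e^{-G_0y}$, integrate over $y$, and substitute $y=2\sqrt z\,w$. This gives
$$
\frac1{\sqrt u+G_0}=\int_0^\infty e^{-zu}\,n(z)\frac{dz}{\sqrt z}.\tag{5}
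$$
By independence, $\Phi(z)=\exp(-\sum_k\psi(a_kz))$ and $\mathbb E[X_ke^{-zu}]=M(a_kz)\Phi(z)$. Fubini's theorem applies because $\mathbb E|X|/G_0<\infty$. It gives (3) and the formula for $|\nu|$.

The product formula also yields $\Phi(\beta_2z)=(1+D(z))\Phi(z)$. Since $bn$ is non-increasing,
$$
\int(1+D)b\,d\nu=\beta_2^{-1/2}\int\Phi(z)\,(bn)(z/\beta_2)\frac{dz}{\sqrt z}\le\beta_2^{-1/2}\int b\,d\nu .
$$
Finally, for $0<r<r'$,
$$
\int_r^{r'}\big(\Phi(\beta_2z)-\Phi(z)\big)\frac{dz}z=\int_{\beta_2r}^r\Phi\frac{dz}z-\int_{\beta_2r'}^{r'}\Phi\frac{dz}z\le\ln\frac1{\beta_2}.
$$
Letting $r\to0$ and $r'\to\infty$ completes the proof. ∎

## Appendix B. Proof of Lemma 2

By symmetry, assume $\mu\ge0$. Write $u^{(k)}=u-a_kX_k^2$, which is independent of $X_k$, and put $B=\sqrt\delta\,\theta$.

**Step 1: a large mean.** Suppose $\mu\ge4\sigma$. Condition on $u^{(k)}$, and let
$$
f(x)=\frac{x}{\sqrt{u^{(k)}+a_kx^2}+G_0}.
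$$
This function is odd and non-decreasing, and $f(x)/x$ is non-increasing for $x>0$. Hence, for $x<0$,
$$
|f(x)|\le f(\mu/2)\max\{1,2|x|/\mu\}\le f(\mu/2)\,(\mu-x)^2/\mu^2 .
$$
By Chebyshev's inequality,
$$
\mathbb E[f(X_k)\mid u^{(k)}]\ge f(\mu/2)\big(\mathbb P(X\ge\mu/2)-\sigma^2/\mu^2\big)\ge\tfrac12f(\mu/2).
$$
Now $\mathbb Eu^{(k)}+a_k\mu^2/4\le\mu^2+\sigma^2$. Jensen's inequality and summation over $k$ give $h\ge\mu/(4(\mu+\sigma+G_0))$. This proves both claims in this case.

From now on $\mu<4\sigma$. Divide $X$ and $G_0$ by $5\sigma$. This leaves $h$ unchanged and gives $\mathbb EX^2\le1$. The new stabilizer is $\lambda/5$. Since replacing $\lambda$ by $\lambda/5$ changes $\omega$ by a factor of at most five, we denote the new stabilizer by $\lambda$ for the rest of this proof.

**Step 2: the tilted means.** The function $\psi$ is concave and non-decreasing, with $\psi(0)=0$ and $\psi'(0)\le1$. Its derivative is the tilted second moment of $X$. Thus
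$$
\psi(y)\le y,\qquad M(y)^2\le\psi'(y)\le\min\{1,\psi(y)/y\}.\tag{6}
$$
The variable $Y=e^{-yX^2}$ lies in $[0,1]$, so $\operatorname{Var}Y\le\mathbb EY(1-\mathbb EY)$. Therefore
$$
|M(y)-\mu|=\frac{|\operatorname{Cov}(X,Y)|}{\mathbb EY}\le\sqrt{e^{\psi(y)}-1}.
$$
Together with $|M(y)-\mu|\le2$, this gives
$$
|M(y)-\mu|\le2\sqrt{\min\{1,\psi(y)\}}.\tag{7}
$$
Define $q(z)=2+2\beta_2\psi(\delta z)/\delta$. Considering $\delta\ge1/2$ and $\delta<1/2$ separately shows that
$$
\min\{1,\psi(\delta z)\}\le\delta q(z),\qquad \beta_2\psi(\delta z)\le\delta q(z).\tag{8}
$$

**Step 3: adding the biases.** We construct a non-increasing $b:(0,\infty)\to[0,1]$, equal to one on $(0,1]$, such that
$$
S(z)\ge b(z)\big(\mu-13B\sqrt{q(z)}\big).\tag{9}
$$
If $\gamma\ell>\delta/4$, take $b=1$. Then $\theta>1/4$, and (7) and (8) give $S\ge\mu-2\sqrt{\delta q}\ge\mu-8B\sqrt q$.

If $\gamma\ell\le\delta/4$, then $B=\gamma\ell/\sqrt\delta$. Let $j=\min\{k:a_kz\le1\}$ and $b(z)=\beta_1^j$. Put $i_0=\lceil\ln(1/\delta)/\delta\rceil$, so that $i_0\le\ell/\delta$ and $\beta_2^{i_0}\le\delta$.

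For $k=j+i$ we have $a_kz\le\beta_2^i$. By (6)–(8),
$$
M(a_kz)\ge\mu-2\sqrt q\,\min\{\sqrt\delta,\beta_2^{i/2}\}.
$$
Also $\sum_{i\ge0}\min\{\sqrt\delta,\beta_2^{i/2}\}\le\sqrt\delta\,(i_0+2/\delta)\le3\ell/\sqrt\delta$. The terms with $k\ge j$ therefore contribute at least $b(\mu-6B\sqrt q)$ to $S$.

For $k=j-1-i\ge0$ we have $1/(a_kz)\le\beta_2^i$. By (6) and (8), $|M(a_kz)|$ is at most $\sqrt{\delta q}$ if $i=0$, and at most $\sqrt{\delta q}\,\beta_2^{(i-1)/2}$ if $i\ge1$. Since $\beta_1\ge3/4$ and $\beta_1-\sqrt{\beta_2}\ge\delta/4$, these terms have total modulus at most
$$
\gamma\beta_1^{j-1}\sqrt{\delta q}\,\Big(1+\frac1{\beta_1-\sqrt{\beta_2}}\Big)\le7bB\sqrt q .
$$
This proves (9).

**Step 4: the sign of the drift.** Let $m=\int b\,d\nu$. By (4) and $\psi(\delta z)\le D(z)$,
$$
\int qb\,d\nu\le\Big(2+\frac{2(\sqrt{\beta_2}-\beta_2)}\delta\Big)m\le3m .
$$
This also holds for $\beta_2=0$, when $q=2$. Integrating (9) and using the Cauchy–Schwarz inequality gives
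$$
h\ge m(\mu-23B).\tag{10}
$$
Undoing the scaling proves (a).

Next let $I=\int_0^1n(z)z^{-1/2}dz$, so that $I\ge2n(1)$. Equation (5) at $u=1$ gives $1/(1+\lambda)\le I+n(1)\le3I/2$. By Jensen's inequality $\Phi(z)\ge e^{-z}$, and hence $m\ge I/e\ge1/(5(1+\lambda))$.

For $\mu\ge46B$, part (b) now follows from (10). For $\mu<46B$ we have $\mu^2\le C\omega$, so it remains to show that $-\mu h\le C\omega$.

**Step 5: the uphill drift when $\gamma\ell\le\delta/4$.** In this case
$$
b(z)=\sum_k\gamma\beta_1^k\,\mathbf 1\{a_kz\le1\}\le e\sum_k\gamma\beta_1^ke^{-a_kz}.
$$
We have $\Phi\le1$, $a_k\ge\beta_2^{k+i_0}$ and $\beta_1^{i_0}\ge1-\gamma i_0\ge3/4$. So (5) gives
$$
m\le e\sum_k\frac{\gamma\beta_1^k}{\sqrt{a_k}+\lambda}\le e\beta_1^{-i_0}\mathcal A\le4\mathcal A .
$$
By (10), $-\mu h\le CB^2\mathcal A\le C\omega$.

**Step 6: the uphill drift when $\gamma\ell>\delta/4$.** Let $W=1/(\sqrt u+\lambda)$. We claim that
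$$
\mathbb E[|X_k|W]\le2+2\sqrt\delta\,\min\{\beta_2^{-k/2},1/\lambda\}.\tag{11}
$$
For $\delta>1/2$ this follows from $|X_k|W\le\min\{a_k^{-1/2},|X_k|/\lambda\}$.

Let $\delta\le1/2$, and put $y=a_kz$ and $y_0=\delta z$. Then
$$
|X|e^{-yX^2}\le|X|e^{-y_0X^2}+\min\{|X|,y^{-1/2}\}\big(1-e^{-y_0X^2}\big).
$$
With $p=1-e^{-\psi(y_0)}$, the last term has mean at most $\min\{\sqrt p,\ p/\sqrt y\}$. Take expectations, multiply by $e^{\psi(y)}\le e^{\psi(y_0)}$, and integrate against $\nu$. As in the proof of (3),
$$
\mathbb E[|X_k|W]\le\mathbb E[|X_0|W]+\int\min\Big\{\sqrt{D(1+D)},\ \frac D{\sqrt{a_kz}}\Big\}d\nu .
$$
For $\delta\le1/2$ we have $\beta_2^{-1/2}-1\le\delta$ and $\ln(1/\beta_2)\le2\delta$. By the first inequality in (4) and Cauchy–Schwarz, the integral is at most $\sqrt{\delta(1+\delta)}\,|\nu|\le2\sqrt\delta/\lambda$. By the second, it is at most $2\delta/\sqrt{a_k}$. Moreover, by (6) and (4),
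$$
\mathbb E[X_0^2W^2]\le\int_0^\infty\mathbb E[X_0^2e^{-zu}]\,dz=\int_0^\infty\psi'(\delta z)\Phi(z)\,dz\le\frac1\delta\int_0^\infty D\Phi\frac{dz}z\le2 .
$$
This proves (11).

Summing (11) with weights $\gamma\beta_1^k$ gives $|h|\le2+4\sqrt\delta\,\mathcal A$. Inequality (10) with $m\le1/\lambda$ gives $-h\le23\sqrt\delta/\lambda$. Together,
$$
-h\le C\sqrt\delta\,\Big(\frac1{\sqrt\delta+\lambda}+\mathcal A\Big).
$$
Since $\mu<46\sqrt\delta$ and $\theta>1/4$, we conclude that $-\mu h\le C\omega$. ∎

## Appendix C. Proof of Theorem 1

Here $K$ denotes constants with the dependence stated in the theorem. The symbol $\mathbb E_s$ denotes expectation given $\xi_0,\dots,\xi_{s-1}$. Let $\zeta_t=1+\|g_t-\nabla F(x_t)\|$, so that $\mathbb E_t\zeta_t^2\le K$.

**Step 1: moment bounds.** We have
$$
v_{t+1}=(1-\beta_1^{t+1})g_t+\sum_{j\le t}\gamma\beta_1^{t-j}(g_j-g_t).
$$
Also $|g_t|\le\sqrt{u_{t+1}/\delta}$ coordinate-wise, and
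$$
\|g_j-g_t\|\le\zeta_j+\zeta_t+L\eta\sum_{i=j}^{t-1}\|U_i\|.
$$
Put $P_t=\sum_{i<t}\beta_1^{t-1-i}(\zeta_i+L\eta\|U_i\|)$ and $\varrho=(1+\beta_1)/2$. For small $\eta$ it follows that
$$
\|U_t\|\le K(\zeta_t+P_t),\qquad P_{t+1}\le\varrho P_t+2\zeta_t .
$$
Hence
$$
\mathbb E\|U_t\|^2\le K,\qquad \mathbb E_s\|U_t\|^2\le K(1+P_s)^2\quad(t\ge s).\tag{12}
$$
Since $\|\nabla F(x_0)\|^2\le2L\Delta$, the variable $Z_s=1+\|v_s\|+\|\sqrt{u_s}\|+\|\nabla F(x_s)\|$ satisfies $\mathbb EZ_s^2\le KT^2$ for $s\le T$.

For $j<s$, smoothness and (12) give
$$
\begin{aligned}
\mathbb E[\|\nabla F(x_s)\|\zeta_j]&\le K\,\mathbb E\|\nabla F(x_j)\|+K\eta(s-j)\\
&\le K\,\mathbb E\|\nabla F(x_s)\|+K\eta(s-j).
\end{aligned}
$$
As $P_s\le2\sum_{j<s}\varrho^{s-1-j}\zeta_j$, we obtain
$$
\mathbb E[\|\nabla F(x_s)\|P_s]\le K\big(1+\mathbb E\|\nabla F(x_s)\|\big).\tag{13}
$$

**Step 2: freezing the iterate.** Choose $1\le N\le K\ln T$ with $\max\{\beta_1,\beta_2\}^{N/2}\le T^{-3}$. Fix $s<T$ and $t=s+N$.

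Let $\bar g_j=\mathcal O(x_s,\xi_j)$ for $s\le j\le t$. For all integers $j<s$, define $\bar g_j$ in the same way from fresh independent samples. Put
$$
\bar v=\sum_{k\ge0}\gamma\beta_1^k\bar g_{t-k},\qquad \bar u=\sum_{k\ge0}a_k\bar g_{t-k}^2,\qquad \bar U=\frac{\bar v}{\sqrt{\bar u}+G_0}.
$$
Then $\mathbb E_s\bar U=\mathbf h(x_s)$. Since $\|\bar U\|\le\sqrt{d/\delta}+\|\bar v-\bar g_t\|/G_0$, we also have $\mathbb E_s\|\bar U\|^2\le K$.

By Assumption 2 and (12), $(\mathbb E_s\|g_j-\bar g_j\|^2)^{1/2}\le K\eta N(1+P_s)$ for $s\le j\le t$. Each coordinate of $\sqrt u$ is a weighted Euclidean norm of past gradients. By the triangle inequality, both $v_{t+1}-\bar v$ and $\sqrt{u_{t+1}}-\sqrt{\bar u}$ therefore have conditional $L^2$ norm at most
$$
K\eta N(1+P_s)+KT^{-3}Z_s .
$$
Furthermore,
$$
\|U_t-\bar U\|\le G_0^{-1}\Big(\|v_{t+1}-\bar v\|+\|\bar U\|\,\big\|\sqrt{u_{t+1}}-\sqrt{\bar u}\big\|\Big).
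$$
By Cauchy–Schwarz, the same bound holds for $\|\mathbb E_sU_t-\mathbf h(x_s)\|$.

By (12), $|\mathbb E\langle\nabla F(x_t)-\nabla F(x_s),U_t\rangle|\le K\eta N$. Using (13), we get
$$
\mathbb E\langle\nabla F(x_t),U_t\rangle\ge\mathbb E\langle\nabla F(x_s),\mathbf h(x_s)\rangle-K\eta N\big(1+\mathbb E\|\nabla F(x_s)\|\big)-\frac KT .
$$

**Step 3: descent.** Let $\varphi(r)=r^2/(r+\sigma)$. Summing Lemma 2(b) over the coordinates gives
$$
\langle\nabla F(x),\mathbf h(x)\rangle\ge c\,\varphi(\|\nabla F(x)\|)-Cd\sigma\omega .
$$
Since $r\le\sigma+\varphi(r)$, for small $\eta N$ we obtain
$$
\mathbb E\langle\nabla F(x_t),U_t\rangle\ge\frac c2\,\mathbb E\varphi(\|\nabla F(x_s)\|)-Cd\sigma\omega-K(\eta N+1/T).
$$
Smoothness and (12) give
$$
\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\eta\,\mathbb E\langle\nabla F(x_t),U_t\rangle+K\eta^2
$$
and $\mathbb EF(x_N)-\inf F\le2\Delta+K(\eta N)^2$. Summing over $s=0,\dots,T-1$ proves the first claim.

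The second claim follows from Jensen's inequality, because $\varphi$ is convex and $\varphi(r)\le y$ implies $r\le y+\sqrt{\sigma y}$. ∎

## Appendix D. Proof of Lemma 3

Rescale so that $\sigma=1$ and $G_0=\lambda$. Throughout, $p\le\delta/200$ and $J=1/(2\sqrt p)$.

**A two-point law.** For $0<\mu\le\sqrt p/4$, let $X=J$ with probability $p$ and $X=-a$ otherwise, where $a=(pJ-\mu)/(1-p)$. Then $\mathbb EX=\mu$, $a\in[\sqrt p/4,\sqrt p]$ and $\mathbb EX^2\le1$.

Tilting by $e^{-yX^2}$ lowers the probability of $J$. Since $J^2-a^2\ge1/(8p)$, the tilted probability is at most $p/2$ when $y\ge8p$. Hence
$$
M(y)\le\mu-\tfrac14\sqrt p\;\mathbf 1\{y\ge8p\}.
$$
Let $N(z)=\#\{k:a_kz\ge8p\}$. By (3), for every $Z>0$,
$$
h\le\mu|\nu|-\tfrac14\sqrt p\,\big(1-\beta_1^{N(Z)}\big)\,\nu([Z,\infty)).\tag{14}
$$
If $\delta z\ge8p$, then $N(z)\ge1$. If also $\delta\le1/2$, then $N(z)\ge\ln(\delta z/(8p))/(2\delta)$.

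For $y\ge1$ we have $\sum_k\min\{1,y\beta_2^k\}\le(2+\ln y)/\delta$. So for $\delta z\ge p$,
$$
\Phi(z)\ge e^{-pz}\prod_k\big(1-p\min\{1,a_kz/p\}\big)\ge\exp\Big(-pz-\frac{2p}\delta\Big(2+\ln\frac{\delta z}p\Big)\Big).\tag{15}
$$
All these bounds are uniform in $\mu$.

**Proof of (a).** Take $p=\delta/200$ and $Z=\delta^{-1/2}$. On $[1/\delta,2/\delta]$ we have $n\ge c$, and (15) gives $\Phi\ge c\delta^{1/100}$. Thus $\nu([Z,\infty))\ge c\delta^{-1/4}$, while $\nu((0,Z))\le2\delta^{-1/4}$. It follows that $\nu([Z,\infty))\ge c|\nu|$.

Also $N(Z)\ge c\ell/\delta$, so $1-\beta_1^{N(Z)}\ge c\theta$. By (14), $h\le|\nu|(\mu-c\sqrt\delta\,\theta)$. Taking $\mu$ to be a small multiple of $\sqrt\delta\,\theta$ proves (a).

**The first term of $\underline\omega$.** Take $p=\delta/(200\ell)$ and $Z=(\sqrt p+\lambda)^{-2}\in[1/4,1/p]$. On $[Z,2Z]$ we have $n\ge c$, and (15) gives $\Phi\ge c$. Hence $\nu([Z,\infty))\ge c\sqrt Z$.

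Since $u\ge a^2$, we have $|\nu|\le1/(a+\lambda)\le4\sqrt Z$. Also $\delta Z/(8p)\ge e$, so $N(Z)\ge1/(2\delta)$. By (14),
$$
h\le\sqrt Z\,\big(4\mu-c\sqrt p\,\theta_0\big).
$$
Taking $\mu$ to be a small multiple of $\sqrt p\,\theta_0$ gives
$$
-\mu h\ge cp\theta_0^2\sqrt Z\ge\frac{c\,\delta\theta_0^2}{\ell(\sqrt\delta+\lambda)}.\tag{16}
$$

**The second term of $\underline\omega$.** From here on, constants may depend on a lower bound for $\beta_2$. Take $p=\delta/(200\Lambda)$ and $\varepsilon\in(0,1/2]$. Let
$$
X=\begin{cases}-J&\text{with probability }p,\\ 2J&\text{with probability }(1+\varepsilon)p/2,\\ 0&\text{otherwise.}\end{cases}
$$
Then $\mu=\varepsilon pJ$ and $\mathbb EX^2\le1$.

Put $k_0=\lceil\ln(4/\lambda^2)/\delta\rceil\le3\Lambda/\delta$. With probability at least $3/4$, the first $k_0$ samples vanish. The rest of $u$ has mean at most $\beta_2^{k_0}\le\lambda^2/4$. By Markov's inequality and a union bound, $\mathbb P(u\le\lambda^2)\ge1/2$.

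Let $s_k=\sqrt{a_k}\,J$ and
$$
I(w)=\sum_k\gamma\beta_1^k\,\mathbb E\frac1{\sqrt{u^{(k)}+ws_k^2}+\lambda},\qquad I_0=\sum_k\frac{\gamma\beta_1^k}{s_k+\lambda}.
$$
Conditioning on $X_k$ gives $h=pJ\big((1+\varepsilon)I(4)-I(1)\big)$. Clearly $I(4)\le I_0$.

For $s\ge\lambda$ and $0\le r\le\lambda^2$,
$$
\frac1{\sqrt{r+s^2}+\lambda}-\frac1{\sqrt{r+4s^2}+\lambda}\ge\frac{\sqrt5-\sqrt2}{(\sqrt2+1)(\sqrt5+1)\,s}\ge\frac1{10s}.
$$
Let $N=\#\{k:s_k\ge\lambda\}$ and $E=\sum_{k<N}\gamma\beta_1^k/s_k$. Since $u^{(k)}\le u$, it follows that $I(1)-I(4)\ge E/20$.

We next compare $E$ with $I_0$. As $s_0=\sqrt{50\Lambda}>e\lambda$, we have $N\ge N':=\lceil2/\ln(1/\beta_2)\rceil\ge c/\delta$. In each of the last $N'$ terms of $E$, $s_k\le e\lambda/\sqrt{\beta_2}$. Hence $E\ge c(\gamma/\delta)\beta_1^N/\lambda$. Because $I_0\le E+\beta_1^N/\lambda$, this gives $E\ge c\theta_0I_0$.

Thus $h\le pJI_0(\varepsilon-c\theta_0)$. Take $\varepsilon$ to be a small multiple of $\theta_0$, and use $I_0\ge\mathcal A/s_0$. Then
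$$
-\mu h\ge c\theta_0^2pI_0\ge c\,\delta\theta_0^2\mathcal A/\Lambda^{3/2}.\tag{17}
$$
The better of the two laws in (16) and (17) proves (b). ∎

## Appendix E. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $X$ be the variable from Lemma 3(b), with mean $\mu$ and drift $h$. Choose $\epsilon>0$ such that
$$
\frac{\epsilon^2}{\sqrt{\epsilon^2+\sigma^2}}=\frac{d-1}2\,|\mu h| .
$$
The left side is at most $\min\{\epsilon^2/\sigma,\epsilon\}$, so $\epsilon\ge c\sigma R(d\underline\omega)$.

Let $Y$ take the values $\pm\sqrt{\epsilon^2+\sigma^2}$ and have mean $\epsilon$. Its variance is $\sigma^2$, and its drift is $h_Y=\epsilon/(\sqrt{\epsilon^2+\sigma^2}+G_0)$. Therefore
$$
\epsilon h_Y+(d-1)\mu h<0.\tag{18}
$$

Put $w=(\epsilon,\mu,\dots,\mu)$ and $F(x)=H(\langle w,x\rangle)$, where
$$
H(0)=0,\qquad H'(s)=\min\big\{1,\max\{0,Ls/\|w\|^2\}\big\}.
$$
Then $F$ is convex and $L$-smooth, and it is minimized at $0$. Its gradient equals $w$ on the half-space $\mathcal H=\{x:\langle w,x\rangle\ge\|w\|^2/L\}$.

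Let $\mathcal O(x,\xi)=\nabla F(x)+\xi$, where the first coordinate of $w+\xi$ is distributed as $Y$ and the others as $X$. Assumptions 1 and 2 hold. Choose $x_0$ in the interior of $\mathcal H$.

Let $U_t^*$ be the directions that (1) produces from the i.i.d. gradients $w+\xi_t$. They do not depend on $\eta$. The noise is bounded, so the effect of the zero initialization vanishes geometrically. By the ergodic theorem and (18), the averages $t^{-1}\sum_{s<t}\langle w,U_s^*\rangle$ converge almost surely to a negative number. Hence
$$
\Xi=\sup_t\sum_{s<t}\langle w,U_s^*\rangle<\infty\quad\text{almost surely.}
$$
The event $\{\eta\Xi\le\langle w,x_0\rangle-\|w\|^2/L\}$ has probability tending to one as $\eta\to0$. On this event, induction shows that $x_t\in\mathcal H$ and $U_t=U_t^*$ for all $t$. Thus $\|\nabla F(x_t)\|\ge\epsilon$ for all $t$, and $F(x_t)\to\infty$. ∎

**Proof of Theorem 3.** The upper bound is Lemma 2(a), applied to each coordinate.

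For the lower bound, take $X$ from Lemma 3(a). Let $F(x)=Lx^2/2$ and $\mathcal O(x)=Lx+X-\mu$. The field $\mathbf h$ is continuous by dominated convergence. It is negative at $x=\mu/L$, and it is positive for large $x$ by Lemma 2(a). So it has a zero at which $F'(x)>\mu\ge c\sigma\sqrt\delta\,\theta$. ∎

## Appendix F. Proof of Theorem 4

**Part (a).** Let $s_t=1/(\sqrt{u_{t+1}}+G_0)$, $e_t=v_{t+1}-\nabla F(x_t)$ and $\Gamma_t=\sum_is_{t,i}(\partial_iF(x_t))^2$. Then
$$
2\langle\nabla F(x_t),U_t\rangle=\Gamma_t+\sum_is_{t,i}\big(v_{t+1,i}^2-e_{t,i}^2\big)\ge\Gamma_t+G_0\|U_t\|^2-\frac{\|e_t\|^2}{G_0}.
$$
By smoothness and $L\eta\le G_0/2$,
$$
F(x_{t+1})\le F(x_t)-\frac\eta2\Gamma_t-\frac{\eta G_0}4\|U_t\|^2+\frac\eta{2G_0}\|e_t\|^2 .
$$
Unbiasedness and Young's inequality give
$$
\mathbb E\|e_t\|^2\le\beta_1\mathbb E\|e_{t-1}\|^2+\frac{L^2\eta^2}\gamma\mathbb E\|U_{t-1}\|^2+\gamma^2d\sigma^2 ,
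$$
and $\mathbb E\|e_0\|^2\le2L\Delta+\gamma^2d\sigma^2$. Therefore
$$
\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{2L\Delta}\gamma+\gamma d\sigma^2T+\frac{G_0^2}4\sum_{t<T}\mathbb E\|U_t\|^2 .
$$
Inserting this into the summed descent inequality gives $\mathbb E\Gamma_\tau\le Q$.

Put $r=\mathbb E\|\nabla F(x_\tau)\|$. We have $\|\sqrt{u_{t+1}}\|=(\sum_{k\le t}a_k\|g_{t-k}\|^2)^{1/2}$. Split each gradient into its mean and its noise, and use $\sum_k\sqrt{a_k}\le2/\sqrt\delta$. This gives $\mathbb E\|\sqrt{u_{\tau+1}}\|\le\sqrt d\,\sigma+2r/\sqrt\delta$.

Since $\|\nabla F(x_t)\|^2\le\Gamma_t(\|\sqrt{u_{t+1}}\|+G_0)$, Cauchy–Schwarz yields
$$
r^2\le Q\big(2\sqrt d\,\sigma+2r/\sqrt\delta\big).
$$
Solving for $r$ proves (a).

**Part (b).** Take $\sigma=1$, and let constants depend on $\beta_2$. We first construct scalar gradients whose law depends on the past, and then remove that dependence.

*The gradients.* Let $\mu=c_1\sqrt\gamma$ with $c_1$ small. A *loud* gradient equals $\pm1$ and has mean $\mu$. A *quiet* gradient equals $1/\mu$ with probability $\mu^2$, and is zero otherwise. Both have mean $\mu$ and second moment one.

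Divide time into blocks of length $2k$, where $k=\lceil1/\gamma\rceil$. In the first half of a block, all gradients are loud. In the second half, $g_t$ is quiet if $v_t<0$, and loud otherwise.

We always have $|v_t|\le1/\mu$. Fix a block and condition on the history up to $N$ blocks earlier, where $N$ is so large that $\beta_1^{2k(N-1)}\le\mu^2$. Under this conditioning, $|\mathbb Ev_t|\le2\mu$ and $\mathbb E|v_t|\le3\sqrt\gamma$ throughout the block.

*Positive updates.* If $U_t>0$, then $g_t\ne0$, so $u_{t+1}\ge\delta$. The positive updates in the block thus have expected sum at most $6k\sqrt{\gamma/\delta}$.

*Negative updates.* At the midpoint $t$ of the block, write $v_t=V+V'$, where $V'$ is the centered contribution of the last $k$ loud gradients. It is independent of $V$, and it satisfies $\mathbb EV'^2\ge c\gamma$ and $\mathbb EV'^4\le C\gamma^2$. By Hölder's inequality, $\mathbb E|V'|\ge c\sqrt\gamma$. By Jensen's inequality,
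$$
\mathbb E(v_t)_-\ge\tfrac12\mathbb E|V'|-2\mu\ge c\sqrt\gamma
$$
when $c_1$ is small enough.

Given a history with $v_t<0$, the next $k$ gradients all vanish with probability $(1-\mu^2)^k\ge1/2$. On that event, $u_{t+i}\le\beta_2^i/\mu^2\le\lambda^2$ for $k/2\le i\le k$, because $\gamma\le c/\Lambda$. Also $\beta_1^k\ge1/8$. So at least $k/2$ updates are at most $-(v_t)_-/(16\lambda)$.

For small $\lambda$, the conditional expectation of the block sum is therefore at most $-ck\sqrt\gamma/\lambda$. The block sums are bounded. Applying the strong law for martingale differences to each residue class of blocks modulo $N$ gives
$$
\limsup_{t\to\infty}\frac1t\sum_{s<t}\mu U_s\le-c_2\gamma/\lambda\quad\text{almost surely,}
$$
for some $c_2=c_2(\beta_2)>0$.

Now repeat the construction of Theorem 2 with $w=(\epsilon,\mu,0)$ and $\epsilon^2/\sqrt{\epsilon^2+1}=c_2\gamma/(2\lambda)$. Use $Y$ in the first coordinate and the gradients above in the second. The same argument gives $\|\nabla F(x_t)\|\ge\epsilon\ge cR(\gamma/\lambda)$ for all $t$, with probability tending to one as $\eta\to0$.

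*Removing the dependence on the past.* We use the third coordinate to record the history. The possible histories of the run with constant mean gradient $w$ form a finitely branching tree, which we process in breadth-first order. For each node, and each outcome of the first two gradient coordinates, choose $\vartheta\in[1/2,1]$. Let the third gradient coordinate be $\pm\vartheta$ with a fair sign. The two resulting third coordinates of the iterate are
$$
x-\eta\,\frac{\beta_1v\pm\gamma\vartheta}{\sqrt{\beta_2u+\delta\vartheta^2}+G_0},
$$
where $(x,v,u)$ is the state of the third coordinate at the node.

These two values are distinct. Each is a non-constant analytic function of $\vartheta$, since either $u>0$ or $u=v=0$. So $\vartheta$ can be chosen to avoid the finitely many positions already used.

With these choices, the iterate determines its history. At each such point in $\mathcal H$, let the oracle have the prescribed law. Everywhere else, let it return the exact gradient. This oracle depends only on the query point and on fresh randomness, and it satisfies Assumption 1. ∎
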